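# The smoothed number of corner portfolios in the Markowitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient portfolios of the Markowitz problem without short sales form a polygonal path, which may have exponentially many corners. Let each of $n$ securities be given by a vector of length at most 1 in $\mathbb R^d$, consisting of its risk loadings and its expected return. Perturb all coordinates by independent Gaussian noise of standard deviation $\delta\le d^{-1/2}$, and put $k=\min(n,d)$.

We prove that the expected number of corners is at most $\sqrt k/\delta$, up to logarithmic factors. Thus the critical line algorithm has polynomial smoothed complexity, also for singular covariance matrices. The bound is attained up to logarithmic factors if $\delta\le c\min(\sqrt k/d,(\ln n)^{-1/2})$ and $k\ge C\ln(1/\delta)$.

With additional linear equations, whose coefficients are perturbed as well, we obtain the bound $O(d^{3/2}\sqrt{\ln n}/\delta+d^2\ln n)$. It also holds for the number of edges of a fixed planar section of a perturbed polytope.

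## 1. Problem formulation and results

A market of $n\ge2$ securities is described here by vectors $p_i=(a_i,\mu_i)\in\mathbb R^{d-1}\times\mathbb R$, $d\ge2$. The expected returns are the $\mu_i$, and the covariances are $\sigma_{ij}=\langle a_i,a_j\rangle$. Every covariance matrix of rank less than $d$ has this form. A portfolio $x$ has expected return $E(x)=\mu^Tx$ and variance $V(x)=|\sum x_ia_i|^2$. The problem of Markowitz (1952) is

$$(P)\qquad \begin{pmatrix}-E(x)\\ V(x)\end{pmatrix}\to v\text{-}\min\qquad\text{s.t. }\ \sum_{i=1}^n x_i=1,\quad x\ge0 .$$

Its properly efficient points are the solutions of the scalar problems

$$(P_t)\qquad \tfrac12V(x)-tE(x)\to\min,\qquad t>0,$$

under the same constraints.

**Definition 1.** Security $i$ is *held* in $x$ if $x_i>0$. The held securities form the *support* of $x$. By $N$ we denote the number of different supports of properly efficient portfolios.

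In a nondegenerate market there are $N-1$ values of $t$ at which a security enters or leaves. We call them *corners*. The critical line algorithm (cf. Markowitz (1956)) computes the whole efficient frontier by solving one linear system for each support, so $N$ is its number of steps.

In computations $N$ is usually small, although it can be exponential in $n$. Our aim is to determine how large it can remain once the data carry a little noise.

**Definition 2.** A market is *$\delta$-perturbed* if $p_i=\bar p_i+\delta\xi_i$, where the centres $\bar p_i$ are fixed, $|\bar p_i|\le1$, and the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$.

Throughout, $k=\min(n,d)$, and $C,c$ are positive absolute constants. For $\delta\le d^{-1/2}$ we show in Theorem 1 that

$$\mathbb E N\le C\,\frac{\sqrt k}{\delta}\,\ln^2n\,\ln\frac n\delta .$$

In the parameter range given in the abstract, Theorem 2 provides centres with $\mathbb EN\ge c\sqrt k/(\delta\ln^5(1/\delta))$. There the dependence on all three parameters is therefore known up to logarithms.

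The model covers estimation from $d$ observed returns per security. In that case $p_i$ is a fixed rotation of the vector of observations, divided by $\sqrt d$. Suppose the root mean square returns are at most 1, and each observation receives Gaussian noise of standard deviation $\varepsilon\le1$. Then $\delta=\varepsilon/\sqrt d$. The sample frontier has at most $d/\varepsilon$ corners in expectation, up to logarithms, and the number of securities enters only through these logarithms.

Our proofs follow the solutions of the vector dual of $(P)$ introduced by Wanka (1999). Along the frontier they describe a moving hyperplane, and a corner occurs when this hyperplane meets a new security.

Exponentially long solution paths of parametric quadratic programs were constructed by Gärtner, Jaggi and Maria (2012) and, for the Lasso, by Mairal and Yu (2012). For the relation between Lasso paths and efficient frontiers we refer to Schmelzer and Hastie (2026). The closest positive result known to us is that of Li and Singer (2018), a polynomial smoothed bound for Lasso paths with a design matrix of full column rank.

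Definition 2 is the model of Spielman and Teng (2004) for the simplex method. Their central quantity is the number of edges of a fixed planar section of $\operatorname{conv}(p_1,\dots,p_n)$. For small $\delta$, Dadush and Huiberts (2020) bound its expectation by $O(d^2\sqrt{\ln n}\,\delta^{-2})$. Huiberts, Lee and Zhang (2023) obtain $O(d^{13/4}\ln^{7/4}n\;\delta^{-3/2})$. Bach and Huiberts (2025) reach the power $\delta^{-1/2}$ for a simplex method whose plane is chosen at random.

We know of no earlier bound of this kind for efficient frontiers with singular covariance matrix. Theorem 3 also admits side constraints. It contains the planar section problem as a special case and gives the power $\delta^{-1}$ there.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and use two standard facts. First,

$$\varphi(\alpha)\le(1+\alpha_+)(1-\Phi(\alpha))\quad(\alpha\in\mathbb R),\qquad 1-\Phi(\alpha)\le\tfrac12e^{-\alpha^2/2}\quad(\alpha\ge0).\tag{1}$$

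Second, the operator norm of a standard Gaussian $d\times j$ matrix $\Xi$ satisfies (cf. Davidson and Szarek (2001))

$$\mathbb P\big(\|\Xi\|>\sqrt d+\sqrt j+\tau\big)\le e^{-\tau^2/2},\qquad\tau\ge0.\tag{2}$$

## 2. Optimality conditions and the dual path

With Section 5 in mind we allow side constraints here. Let $p_i=(a_i,b_i,\mu_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R=\mathbb R^d$, where $d_1\ge1$ and $d_2\ge0$, and add the constraint $\sum x_ib_i=0$ to $(P)$. The centres may be arbitrary in this section. We write $p=\sum x_ip_i=(a,0,r)$.

By the Kuhn–Tucker theorem an admissible $x$ solves $(P_t)$ if and only if there is a vector $w=(-a,\pi,t)$ with

$$s_i:=\langle w,p-p_i\rangle\ge0,\qquad i=1,\dots,n.\tag{3}$$

Since $\sum x_is_i=0$, it follows that $x_is_i=0$ for all $i$. So $w$ is the normal of a hyperplane supporting $\operatorname{conv}(p_1,\dots,p_n)$ at $p$.

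**Remark.** For $d_2=0$, (3) is the restriction of Wanka's dual problem at the point $y=-x$, $z=(-E(x),2V(x))$, with weights $(2t,1)$.

Almost surely the following hold:

- No $d+1$ of the $p_i$ lie on a hyperplane.
- Any at most $d$ of the $(a_i,b_i)$ are affinely independent.
- Any $d_2+1$ of the $b_i$ affinely span $\mathbb R^{d_2}$, and no smaller set of them has $0$ in its affine hull.

We call $S$ a *basis* if $d_2<|S|\le d$, and put $F_S=\operatorname{aff}\{p_i:i\in S\}$. Restrict $(P_t)$ to a basis $S$ and drop the sign conditions. The resulting problem is strictly convex. It has a unique solution $x^S(t)$ and a unique vector $w^S(t)=(-a^S(t),\pi^S(t),t)$ orthogonal to the directions of $F_S$.

These functions, and the associated $p^S$, $r^S$, $s_i^S$, are affine in $t$. Moreover $p^S$ and $w^S$ depend only on the flat $F_S$. A dot denotes $d/dt$. The identity $\langle w^S(t),\dot p^S\rangle=0$ gives

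$$\langle a^S(0),\dot a^S\rangle=0,\qquad \dot r^S=|\dot a^S|^2 .\tag{4}$$

**Proposition 1.** *Almost surely the following holds if there is an admissible portfolio.*

*i) For each $t>0$ the vectors $x(t),w(t)$ are unique, and they are continuous in $t$. The support $S(t)$ is a basis, and $N\le n^d$.*

*ii) The support changes at exactly $N-1$ values of $t$. At each of them exactly one index $i$ has $x_i=s_i=0$. The supports on the two sides are $S=S(t)$ and $S'=S\cup\{i\}$, and*

$$-\dot x_i^{S'}\,\dot s_i^{S}=\dot r^{S'}-\dot r^{S}>0.\tag{5}$$

**Proof:** By strict convexity $a$ is unique, hence so are $r$ and $p$. At most $d$ securities lie on a hyperplane given by (3), and they are affinely independent. Thus $x$ is unique. Its support is a basis, which in turn determines $\pi$.

The finitely many relatively closed intervals $\{t>0:x^S(t)\ge0,\ s^S(t)\ge0\}$ cover $(0,\infty)$. This proves continuity. In the same way each support occurs on a single interval, and there are at most $n^d$ bases.

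Fix a basis $S$ and the vectors belonging to it. For any $q\in F_S$ we have $\dot s_i^S=\langle\dot w^S,q-p_i\rangle$, and $\dot w^S\ne0$ because its last coordinate is 1. So for $i\notin S$ almost surely $\dot s_i^S\neq0$. If the zero of $s_i^S$ is positive, then almost surely no other $s_j^S$, $j\notin S$, vanishes there.

The support is locally constant unless some $i$ has $x_i=s_i=0$. We have just seen that such an $i$ is unique. At such a value of $t$ the set $S'$ is a basis, and the solutions for $S$ and $S'$ agree. The vector $\dot p^{S'}-\dot x_i^{S'}(p_i-p)$ is a direction of $F_S$. Therefore

$$-\dot x_i^{S'}\dot s_i^S=\langle\dot w^S,\dot p^{S'}\rangle=\dot r^{S'}-\langle\dot a^S,\dot a^{S'}\rangle,\qquad 0=\langle\dot w^{S'},\dot p^{S}\rangle=\dot r^S-\langle\dot a^S,\dot a^{S'}\rangle .$$

This gives the equality in (5), and by (4) the common value is $|\dot a^{S'}-\dot a^S|^2$. If it were zero, orthogonality to $F_S$ would force $\dot w^S=\dot w^{S'}$. Then $\dot s_i^S=0$, which is excluded.

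Hence $s_i^S>0$ on one side and $x_i^{S'}>0$ on the other, and ii) follows. $\square$

## 3. The upper bound

In this section the market is $\delta$-perturbed, $d_2=0$ and $\delta\le d^{-1/2}$. A fixed $t>0$ is almost surely not a corner. Put $\hat w=w/|w|$, and let $e$ be the unit vector in the direction of $d\hat w/dt$, or $e=0$ if this derivative vanishes. Define

$$\chi_t=t\Big|\frac{d\hat w}{dt}\Big|,\qquad \alpha_j=\frac{\langle\hat w,p-\bar p_j\rangle}{\delta},\qquad u_j=|\langle e,p-\bar p_j\rangle|,$$

$$W_t=\sum_{j\notin S(t)}\frac{\varphi(\alpha_j)}{\Phi(\alpha_j)}\,(u_j+\delta).$$

Here $\chi_t$ is the angular speed of the dual hyperplane, and $W_t$ measures how many securities stand in its way.

**Proposition 2.** $\displaystyle\ \mathbb E(N-1)\le\frac1\delta\int_0^\infty\mathbb E(\chi_tW_t)\,\frac{dt}t .$

**Proof:** We use Rice's formula (cf. Azaïs and Wschebor (2009)). Let $X$ be a Gaussian process with $C^1$ paths and marginal densities $f_t$, and let $g\ge0$ be a fixed Borel function. Then

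$$\mathbb E\sum_{t:\,X(t)=0}g(t)=\int g(t)\,f_t(0)\,\mathbb E\big(|\dot X(t)|\;\big|\;X(t)=0\big)\,dt .$$

Fix a basis $S$ and $j\notin S$, and condition on the $p_i$, $i\in S$. Form all quantities from $p^S,w^S$, and put $X(t)=\langle\hat w,p-p_j\rangle$. Then $f_t(0)=\varphi(\alpha_j)/\delta$ and $\dot X=(\chi_t/t)\langle e,p-p_j\rangle$. Since $e\perp\hat w$, the variables $\dot X(t)$ and $X(t)$ are independent. Moreover $\mathbb E|\dot X|\le(\chi_t/t)(u_j+\delta)$.

A zero of $X$ is a corner with support $S$ if $x^S(t)>0$ and all remaining slacks are positive. Given also $p_j$, this has probability

$$g(t)=\mathbf 1\{x^S(t)>0\}\prod_{l\notin S\cup\{j\}}\Phi(\alpha_l).$$

Finally, $g(t)\Phi(\alpha_j)$ is the probability of $S(t)=S$ given the $p_i$, $i\in S$. Taking expectations and summing over $j$ and $S$ gives the assertion. $\square$

The next proposition is the main step. About $k$ securities may be close to the hyperplane. But the hyperplane turns about the held securities, and we show that most of the close securities are also close to this axis.

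**Proposition 3.** *For every $t>0$ we have $(\mathbb EW_t^2)^{1/2}\le C\sqrt k\,\ln^2n$.*

**Proof:** Write $S=S(t)$ and $\ell_j=-\ln\Phi(\alpha_j)$. We apply (1) in the three cases $\alpha_j<0$, $0\le\alpha_j\le\sqrt{2\ln n}$ and $\alpha_j>\sqrt{2\ln n}$. This gives

$$\frac{\varphi(\alpha_j)}{\Phi(\alpha_j)}\le C\sqrt{\ln n}\;\ell_j+\frac1n.\tag{6}$$

For each fixed set $T$ of securities and each $y\ge0$,

$$\mathbb P\Big(T\cap S=\emptyset,\ \sum_{j\in T}\ell_j\ge y\Big)\le e^{-y}.\tag{7}$$

Indeed, if $T\cap S=\emptyset$, the hyperplane is that of the market without $T$. The latter hyperplane is independent of the $p_j$, $j\in T$. Given this hyperplane, all these $p_j$ satisfy (3) with probability $\prod_T\Phi(\alpha_j)=\exp(-\sum_T\ell_j)$.

For $m\ge1$ let $\mathcal T_m$ be the family of all sets

$$\{j:\langle v,\bar p_j\rangle\notin I\}\setminus X .$$

Here $v$ is a sum of at most $m$ vectors $\pm\bar p_i$, with repetitions allowed, $I$ is an interval, and $|X|\le m$. This family is not random, and $|\mathcal T_m|\le(2n+1)^mn^2(n+1)^m\le n^{7m}$. By (7) and a union bound there is a random variable $Y\ge0$ with $\mathbb P(Y>y)\le e^{-y}$ such that

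$$\sum_{j\in T}\ell_j\le8m\ln n+Y\qquad\text{for all } m\text{ and all }T\in\mathcal T_m\text{ disjoint from }S.\tag{8}$$

In particular this applies to the complement of $S$, which belongs to $\mathcal T_k$.

Let $\Xi_B$ be the matrix with columns $\xi_i$, $i\in B$, and put

$$G=1+\delta\max_{|B|\le k}\|\Xi_B\| .$$

By (2), a union bound and $\delta^2d\le1$ we have $\mathbb EG^4\le C\ln^2n$. All $|p_i|$ are at most $G$, so $u_j\le2G$. As $e$ is orthogonal to the directions of $F_S$, we have $u_j=\delta|\langle e,\xi_j\rangle|$ for $j\in S$. Hence

$$\sum_{j\in S}u_j^2\le G^2.\tag{9}$$

Let $0<u\le2G$ and $\gamma=u/4$. We approximate $e$ by the perceptron argument (cf. Zhang (2002)). Start with $\tilde e=0$. While $|\langle e-\tilde e,\bar p_j\rangle|>\gamma$ for some $j$, add $\pm\gamma\bar p_j$ to $\tilde e$, with the sign of that inner product. Each step lowers $|e-\tilde e|^2$ by at least $\gamma^2$, so there are at most $16/u^2$ steps.

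For the final $\tilde e$ consider

$$T_0=\{j:|\langle\tilde e,\bar p_j\rangle-\langle e,p\rangle|>u/2\}.$$

This set contains every $j$ with $u_j\ge u$, and all its members have $u_j>u/4$. By (9), $|T_0\cap S|\le16G^2/u^2$. Thus $T_0\setminus S\in\mathcal T_m$ with $m=\lceil16G^2/u^2\rceil\le20G^2/u^2$. Now (8) yields

$$\sum_{j\notin S,\ u_j\ge u}\ell_j\le(8\ln n+Y)\min\Big(k,\frac{20G^2}{u^2}\Big).$$

We integrate over $u$. Using also (8) for the complement of $S$, and $k\delta\le\sqrt k$, we obtain

$$\sum_{j\notin S}\ell_j(u_j+\delta)\le10\sqrt k\,G\,(8\ln n+Y).$$

With (6) this gives $W_t\le C\sqrt{k\ln n}\;G\,(\ln n+Y)$. The Schwarz inequality completes the proof. $\square$

**Proposition 4.** $\displaystyle\ \int_0^\infty(\mathbb E\chi_t^2)^{1/2}\,\frac{dt}t\le C\ln\frac n\delta .$

**Proof:** Let $S=S(t)$. Then $w=w_0+tw_1$ with $w_0=(-a^S(0),0)$ and $w_1=(-\dot a^S,1)$. By (4) these two vectors are orthogonal and $|w_1|^2=1+\dot r$. Hence

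$$\chi_t=\frac{t|w_0||w_1|}{|w_0|^2+t^2|w_1|^2}\le\min\Big(\frac12,\ \frac Gt,\ \frac{t\sqrt{1+\dot r}}{|a(t)|}\Big).$$

The first two bounds show that the integral over $t\ge1$ is at most $C\ln n$.

If $|S|=d$, then $a^S(0)=0$ and so $\chi_t=0$. Let $\tau\le1/2$ and $\tau\le t\le2\tau$. Lemma 1 below, with $\varepsilon=\tau^{1/3}$, gives

$$\mathbb E\chi_t^2\le\frac{d\sqrt n}{\delta}\,\tau^{1/3}+t^2\tau^{-2/3}\,\mathbb E(1+\dot r).$$

Since $\int\dot r\,dt\le2G$ and $d\le\delta^{-2}$, it follows that

$$\int_\tau^{2\tau}(\mathbb E\chi_t^2)^{1/2}\,\frac{dt}t\le\min\big(1,\ C(n/\delta)^{3/2}\tau^{1/6}\big).$$

Summation over $\tau=2^{-1},2^{-2},\dots$ proves the assertion. $\square$

**Lemma 1.** *For $t,\varepsilon>0$ we have $\mathbb P\big(|a(t)|<\varepsilon,\ |S(t)|<d\big)\le\varepsilon d\sqrt n/\delta$.*

**Proof:** Let $z=\frac1n\sum a_i$. Condition on $\mu$ and on the differences $a_i-z$. Then $z$ is still Gaussian with covariance $(\delta^2/n)I$.

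As a function of $z$ the vector $a(t)$ is continuous and piecewise affine, by the argument used for $t$ in Proposition 1. On the piece with support $S$ its Jacobian is the orthogonal projector $\Pi$ onto the orthogonal complement of $\operatorname{span}\{a_i-a_j:i,j\in S\}$. Its diagonal entries are nonnegative and add up to $d-|S|$.

Thus the coordinate $a(t)_l$ is nondecreasing in $z_l$, and

$$\int\Pi_{ll}\,\mathbf 1\{|a(t)_l|<\varepsilon\}\,dz_l\le2\varepsilon .$$

The density of $z_l$ is at most $\sqrt n/(2\delta)$. Now take expectations and sum over $l$. $\square$

**Theorem 1.** *Every $\delta$-perturbed market with $\delta\le d^{-1/2}$ satisfies*

$$\mathbb EN\le C\,\frac{\sqrt{\min(n,d)}}{\delta}\,\ln^2n\,\ln\frac n\delta .$$

**Proof:** Apply the Schwarz inequality in Proposition 2 and insert Propositions 3 and 4. $\square$

**Remark.** Multiplying all $p_i$ by one positive number does not change $N$. For $\delta>d^{-1/2}$ the bound therefore holds with $d^{-1/2}$ in place of $\delta$.

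## 4. The lower bound

We fold the parameter interval repeatedly, as in the polytopes of Ben-Tal and Nemirovski (2001). Huiberts, Lee and Zhang (2023) used such folding for a smoothed lower bound in linear programming. Here the folding is enforced by the variance alone, and each fold moves a fixed fraction of $k$ securities into or out of the portfolio.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If*

$$\delta\le c\min\Big(\frac{\sqrt k}{d},\frac1{\sqrt{\ln n}}\Big)\qquad\text{and}\qquad k\ge C\ln\frac1\delta,$$

*then some $\delta$-perturbed market has, with probability at least $1/2$,*

$$N\ge c\,\frac{\sqrt k}{\delta\ln^5(1/\delta)} .$$

**Proof:** By scaling we may use centres of length at most 2 and noise $2\delta$.

*Step 1: the market.* Put $q=\lfloor k/6\rfloor$ and $\zeta=C_1\delta\sqrt k$. Let $m$ be the largest integer with $2^mm^5\zeta\le c_1$. Here $C_1$ is a large and $c_1$ a small absolute constant. For suitable $c,C$ the assumptions give $2\le m\le q$. Define

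$$\rho=\tfrac12\Big(1-\frac1m\Big),\qquad\gamma_l=\frac{\rho^l}{20m},\qquad\omega=\frac1{160m^3},\qquad\beta=\frac1{200}\sqrt{\frac\omega q},\qquad\eta=\frac{52\,\zeta}{\beta\sqrt q}.$$

We have $\rho^m\ge2^{-m}/4$. Hence, if $c_1$ is small enough,

$$\zeta\le q\beta^2\le\frac\omega2,\qquad\eta\le\frac{\gamma_m}{4m^2},\qquad\sum_{j>l}\gamma_j\le\Big(1-\frac1m\Big)\gamma_l.\tag{10}$$

We use a security $0$, pairs $l+,l-$ for $1\le l\le m$, and two groups $Q,Z$ of $q$ securities each. Those outside $Z$ are called *working*; there are at most $4q$ of them. Write

$$u_0=x_0,\qquad u_l=x_{l+}+x_{l-},\qquad y_l=x_{l+}-x_{l-},\qquad g=q^{-1/2}\sum_{j\in Q}x_j .$$

Put $o_1=2$ and $o_l=\rho^{l-1}/2$ for $l\ge2$. Define linear forms

$$f_l=y_l-u_{l-1}+\beta o_l\sum_ix_i+\mathbf 1\{l=m\}\,g\quad(1\le l\le m),\qquad f_{m+1}=0 .$$

The unperturbed market is given by $\bar E(x)=x_0-\sum_{l=1}^m\gamma_lu_l$ and

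$$\bar V(x)=\sum_{l=1}^mf_l^2+x_0^2+\omega\sum_{l=1}^m(x_{l+}^2+x_{l-}^2)+\sum_{j\in Q}x_j^2+4\zeta\sum_{j\in Z}x_j^2 .$$

Each square defines one coordinate of the $\bar a_i$. Fewer than $k$ coordinates are needed, and the others are set to zero. The centres have length at most 2, and the matrix $\bar A$ with columns $\bar a_i$ has norm at most $C$. All remaining securities get the centre $(0,-1)$ and are ignored until the end of Step 2.

Let $\Xi$ be the Gaussian matrix perturbing $\bar A$. By (2), with probability at least $1/2$ we have simultaneously

$$\|\bar A^T\Xi\|\le C\sqrt k,\quad\|\Xi\|^2\le Cd,\quad|\mu-\bar\mu|\le C\delta\sqrt k,\quad\max_{i\le n}|\xi_i|\le C\sqrt{d+\ln n}.$$

Since $\delta d\le\sqrt k$, for large $C_1$ and small $c$ this implies

$$\|\sigma-\bar\sigma\|\le\zeta,\qquad|\mu-\bar\mu|\le\zeta,\qquad2\delta\max_{i\le n}|\xi_i|\le\tfrac1{50}.\tag{11}$$

From now on we assume (11) and the conclusions of Proposition 1. We consider $x=x(t)$ for $\beta\le t\le3\beta$.

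*Step 2: the effect of the noise.* Let $x_W$ and $x_Z$ be the parts of $x$ on the working securities and on $Z$. By (10) and (11), $V(x)$ is at least each of $x_0^2/2$, $\omega|x_W|^2/2$ and $\zeta|x|^2$. Therefore $E(x)\le x_0+\zeta|x|\le3\sqrt{V(x)}$.

The uniform portfolio on $Z$ has objective value at most $8\beta^2$. Thus $\frac12V(x)-9\beta\sqrt{V(x)}\le8\beta^2$, and we get

$$\sqrt{V(x)}\le19\beta,\qquad|x_W|\le\frac1{7\sqrt q},\qquad\sum_{j\in Z}x_j\ge\frac12 .$$

Put $e'=(\sigma-\bar\sigma)x-t(\mu-\bar\mu)$, so that $|e'|\le\zeta(|x|+t)$. The slack $s_i$ equals $(\sigma x)_i-t\mu_i$ plus a term independent of $i$. We collect all terms common to the securities in a number $-\nu$. Then

$$s_j=4\zeta x_j+e'_j-\nu,\qquad j\in Z.$$

Averaging the inequalities $s_j\ge0$ gives $\nu\le4\zeta/q+|e'|/\sqrt q$. Since $s_j=0$ for held $j$, it follows that

$$|x_Z|\le q^{-1/2}+\tfrac12(|x|+t).$$

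Consequently $|x|\le3/\sqrt q$ and $|e'|\le4\zeta/\sqrt q$. From $\sum_Zx_js_j=0$ we also get $\nu\ge-2|x||e'|$. Altogether $|\nu|\le24\zeta/q$. Hence the vector $e$ with entries $(e_i'-\nu)/\beta$, taken over the working securities, satisfies $|e|\le\eta$.

An ignored security has slack

$$t+tE(x)-V(x)-2\delta\langle w,\xi_i\rangle\ge\beta-369\beta^2-\tfrac{22}{50}\beta>0 .$$

So $x$ is optimal in the full market.

*Step 3: the folds.* We now measure $x,u_l,y_l,f_l,g,s$ and $t$ in units of $\beta$. Then $1\le t\le3$, and

$$y_l=u_{l-1}-o_l+f_l-\mathbf 1\{l=m\}\,g,\tag{12}$$

$$s_0=u_0-f_1-t+e_0,\qquad s_{l\pm}=\pm f_l-f_{l+1}+t\gamma_l+\omega x_{l\pm}+e_{l\pm}.$$

For $j\in Q$ complementarity gives

$$x_j=(-q^{-1/2}f_m-e_j)_+,\qquad\text{hence}\quad0\le g\le(-f_m)_++\eta.\tag{13}$$

We claim that for $l=m,m-1,\dots,0$

$$f_{l+1}<t\gamma_l-\eta,\qquad-f_{l+1}\le t\sum_{j=l+1}^m\gamma_j+(m-l)(\eta+\omega u_l).\tag{14}$$

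For $l=m$ this is clear. Suppose it holds for some $l\ge1$. By the first inequality, $l+$ can be held only if $f_l<0$, and $l-$ only if $f_l>0$. In particular $u_l=|y_l|$. The second inequality and $s_{l\pm}\ge0$ give

$$|f_l|\le t\sum_{j=l}^m\gamma_j+(m-l+1)(\eta+\omega u_l).$$

If $f_l\le0$, then $u_l=y_l\le u_{l-1}$ by (12), and (14) follows for $l-1$. If $f_l>0$, then $u_l=-y_l\le o_l+\eta\le3\rho^{l-1}$ by (12) and (13). In that case (10) gives

$$f_l\le t\gamma_{l-1}\Big(1-\frac1m\Big)+m\eta+\frac{3\gamma_{l-1}}{8m}<t\gamma_{l-1}-\eta,$$

and again (14) holds for $l-1$. This proves the claim.

Whenever $u_{l-1}\le4\rho^{l-1}$, (14) implies $|f_l|\le4\gamma_{l-1}$. By (12) and (13) we then have

$$|y_l-(u_{l-1}-o_l)|\le9\gamma_{l-1}\le\frac{\rho^{l-1}}{2m}.\tag{15}$$

*Step 4: counting.* Call an interval of parameters a *sweep of level $l$* if $y_l$ equals $\rho^l$ at one end and $-\rho^l$ at the other.

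We have $u_0=(t+f_1-e_0)_+\le4$ by (14). Hence $|f_1|\le4\gamma_0$ and $|y_1-(t-2)|\le9\gamma_0<1/2$. So there is a sweep of level 1.

A sweep of level $l-1$ contains a zero of $y_{l-1}$. By (15), $y_l\ge\rho^l$ at both ends of the sweep, and $y_l\le-\rho^l$ at that zero. By induction there are $2^{m-1}$ sweeps of level $m$ with disjoint interiors.

At one end of such a sweep $m+$ is held, so $f_m\le-\gamma_m+\eta\le-2\eta$. At the other end $m-$ is held, and $f_m\ge2\eta$. For each $t$, at most $q/4$ indices $j\in Q$ have $|e_j|\ge2\eta/\sqrt q$. By (13), at least $3q/4$ members of $Q$ are held at the first end and at most $q/4$ at the second.

Only one security changes at a corner. Therefore $N\ge q\,2^{m-2}$. The choice of $m$ gives $2^m\ge c/(\zeta\ln^5(1/\delta))$, and the theorem follows. $\square$

**Remark.** Some lower bound on the size of the market in terms of $\delta$ is necessary, since always $N<2^n$. For $n\ge d\ge\ln n$ the first assumption reads $\delta\le c\,d^{-1/2}$, which is the range of Theorem 1 up to a constant.

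## 5. Portfolios with side constraints

We return to the setting of Section 2, with the constraint $\sum x_ib_i=0$. The centres may now lie in any ball of radius 1. After a translation, this includes prescribed right-hand sides and variance measured against a fixed benchmark.

The multiplier $\pi$ may move very fast, so Proposition 4 is not available. Its place is taken by (5), which shows that at every corner either the weight or the slack moves slowly. Counting pivots by showing that weights and slacks are rarely small is an idea used by Kelner and Spielman (2006) and by Bach and Huiberts (2025). Balancing length against angle is due to Huiberts, Lee and Zhang (2023).

**Theorem 3.** *Let $p_i=(a_i,b_i,\mu_i)=\bar p_i+\delta\xi_i\in\mathbb R^d$, where $\delta>0$, the $\xi_i$ are independent standard Gaussian vectors, and the centres lie in a ball of radius 1. Then the problem with side constraints satisfies*

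$$\mathbb EN\le C\Big(\frac{d^{3/2}\sqrt{\ln n}}{\delta}+d^2\ln n\Big).\tag{16}$$

**Proof:** Put $M=2\sqrt d+2\sqrt{d\ln n}$ and $R=1+\delta M$. Let $\Omega$ be the event that $|\sum_{i\in S}\xi_i|\le M\sqrt{|S|}$ for all $S$ with $|S|\le d$. By (2) it fails with probability at most $n^{-d}$, so its complement contributes at most 1 to $\mathbb EN$. On $\Omega$ all $p_i$ lie in a fixed ball of radius $R$.

*Step 1: a new parameter.* Define

$$v=|a|,\qquad\theta=\arctan\frac tv,\qquad\psi=\frac{r+v}R+\theta .$$

For a basis $S$, (4) gives $v^2=|a^S(0)|^2+t^2|\dot a^S|^2$ and $v\dot v=t\dot r$. Almost surely $a^S(0)\ne0$ if $|S|=d_2+1$. If $|S|$ is larger, then almost surely $r$ is not constant on $F_S\cap\{b=0\}$, and so $\dot a^S\ne0$.

It follows that for $t>0$ we have $v>0$, the functions $r,v,\theta$ are nondecreasing, and $\dot\psi>0$. This holds for each basis, and hence along the optimal path. On $\Omega$ the values of $\psi$ along that path lie in a fixed interval $J$ of length 6.

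At a corner use the notation of (5). From $\dot\theta=(v^2-t^2\dot r)/(v(v^2+t^2))$ we get

$$\dot r^{S'}-\dot r^S=\frac{v^2+t^2}{v}\big(\dot r^{S'}\dot\theta^S-\dot r^S\dot\theta^{S'}\big)\le|w|\,(\dot r^{S'}+\dot v^{S'})\,\dot\theta^S .$$

Here we used $\dot r+\dot v=\dot r(v+t)/v$ and $v^2+t^2\le|w|(v+t)$. Put $\hat s_i=s_i/|w|$. By (5) the nonzero one-sided derivatives at the corner satisfy

$$\Big|\frac{dx_i}{d\psi}\Big|\cdot\Big|\frac{d\hat s_i}{d\psi}\Big|\le R.\tag{17}$$

In the next two steps we fix $\psi_0\in J$. Events concerning $x$ and $\hat s$ include the requirement that the path attains $\psi_0$, and they refer to that point of the path.

*Step 2: small slacks.* Let $H_i$ be the hyperplane at $\psi_0$ of the market without security $i$, if it exists. It is independent of $p_i$. Let $\Gamma_i$ be the event that $H_i$ exists and $p_i$ has negative slack with respect to it.

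At most $d$ of the events $\Gamma_i$ occur together (cf. the sampling lemma of Gärtner and Welzl (2001)). Indeed, if the full path attains $\psi_0$, then $\Gamma_i$ forces $i$ into the support there. If $\psi_0$ lies below the range of the full path, then $\Gamma_i$ forces $i$ into the first support, since otherwise deleting $i$ leaves the lower end of the range unchanged. The same argument applies at the upper end.

If $0<\hat s_i\le\varepsilon$, the hyperplane of the full market is $H_i$, and $p_i$ lies in an adjacent slab of width $\varepsilon$. By (1),

$$\Phi(\alpha)-\Phi\Big(\alpha-\frac\varepsilon\delta\Big)\le\frac\varepsilon\delta\Big((1+\sqrt{2\ln n})(1-\Phi(\alpha))+\frac1n+\frac\varepsilon\delta\Big).$$

Condition on $H_i$, sum over $i$, and use $\sum\mathbb P(\Gamma_i)\le d$. This yields

$$\mathbb P(0<\hat s_i\le\varepsilon\text{ for some }i)\le A\varepsilon+\frac{n\varepsilon^2}{\delta^2},\qquad A=\frac{Cd\sqrt{\ln n}}\delta.\tag{18}$$

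*Step 3: small weights.* Fix a basis $S$ with $j=|S|\ge2$, and let $z$ be the centroid of the $p_i$, $i\in S$. Condition on the other securities, on the differences $p_i-z$ for $i\in S$, and on the component of $z$ orthogonal to these differences.

This fixes $F_S$. Hence it fixes whether $\psi_0$ is attained for $S$, and if so also $p$, $w$ and all slacks. We need only consider the case in which $\psi_0$ is attained and the slacks are nonnegative. The point $z$ remains Gaussian in $F_S$, with variance $\delta^2/j$ in each direction and some mean $\tilde z$.

The weights of $p$ are affine functions of $z$, all equal to $1/j$ when $z=p$. The support is $S$ precisely when $z$ lies in the open simplex $\Delta$ on which all weights are positive. For $\varepsilon<1/d$, the homothety with centre $p$ and ratio $1-j\varepsilon$ maps $\Delta$ onto the set where all weights exceed $\varepsilon$.

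Let $U\subset\Delta$ be the set where $\Omega$ holds and some weight is at most $\varepsilon$. The iterated images of $U$ under the homothety are disjoint subsets of $\Delta$. For $z\in U$ we have $|z-p|\le2R$ and $|z-\tilde z|\le\delta M/\sqrt j$.

Put $\kappa=\delta/(2RM\sqrt d)$, so that $d\kappa\le1/2$. If $lj\varepsilon\le\kappa$, the $l$-th iterate moves points of $U$ by at most $\delta/(M\sqrt j)$. It therefore multiplies the Gaussian density by at least $e^{-2}$ and the volume by at least $1/2$. There are at least $\kappa/(j\varepsilon)$ such integers $l\ge0$. So the conditional probability of $U$ is at most $2e^2d\varepsilon/\kappa$ times that of $\Delta$.

The events "the support is $S$" are disjoint. Summing over $S$ we obtain

$$\mathbb P(\Omega,\ 0<x_i\le\varepsilon\text{ for some }i)\le B\varepsilon,\qquad B=\frac{CRd^2\sqrt{\ln n}}\delta.\tag{19}$$

*Step 4: counting.* Let $\lambda>0$. By (17), each corner has $|d\hat s_i/d\psi|\le\lambda$ or $|dx_i/d\psi|\le R/\lambda$. Let $\varepsilon\to0$. A corner of the first kind is adjacent to a $\psi$-interval of length at least $(1-o(1))\varepsilon/\lambda$ on which $0<\hat s_i\le\varepsilon$. A corner of the second kind is adjacent to an interval of length at least $(1-o(1))\varepsilon\lambda/R$ on which $0<x_i\le\varepsilon$.

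For small $\varepsilon$ these intervals are disjoint. The theorems of Fatou and Fubini, together with (18) and (19), give

$$\mathbb E\big((N-1)_+\mathbf 1_\Omega\big)\le6\,(\lambda A+RB/\lambda).$$

The best $\lambda$ gives $12\sqrt{RAB}\le CRd^{3/2}\sqrt{\ln n}/\delta$, which is (16). $\square$

**Corollary 1.** *For a $\delta$-perturbed family $p_1,\dots,p_n$ and a fixed two-dimensional affine plane $L$, the expected number of edges of $L\cap\operatorname{conv}(p_1,\dots,p_n)$ satisfies the bound (16).*

**Proof:** Choose orthonormal affine coordinates with $d_1=1$ and $L=\{b=0\}$. Add a constant $h$ to all $a_i$. Once all $a_i$ are positive, every edge whose outer normal points towards smaller $a$ and larger $r$ is properly efficient. Different edges have different supports.

The bound (16) does not depend on $h$. So Fatou's lemma, with $h\to\infty$, bounds the expected number of these edges. The other three open quadrants of normals are treated by reflection, and at most four edges remain. $\square$

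**Remark.** By Theorem 2, the power $\delta^{-1}$ in Theorem 3 cannot be improved in any bound that is polynomial in $n$ and $d$. We do not show that the factor $d^{3/2}$ in (16) is optimal, nor that Corollary 1 is sharp.
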